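\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\zz}{^{\top}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{{\rm dist}}
\newcommand{\MC}{{\mathcal C}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\MA}{{\mathcal A}}
\newcommand{\Gb}{\overline G}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Phaseless recovery using the undamped Gauss-Newton method from a random start with $O(n\log n)$ real Gaussian measurements}
\author{Claude}
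\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gauss-Newton method for recovering a fixed signal in $\R^n$ from $m$ noiseless phaseless measurements with real Gaussian sampling vectors. The method takes full steps and uses no spectral initialization, re-sampling, line search or regularization. We prove that if $m\geq\gamma n\log n$ for a constant $\gamma>1/4$, then with probability tending to one the iterates converge to the signal, up to sign, from almost every starting point outside an explicit cone. The cone covers at most a fraction $(n/m)^{n/200}$ of the unit sphere. Consequently the method succeeds with high probability from a random start, or from any fixed nonzero start. The convergence is eventually quadratic, but we do not bound the number of steps before this happens. The constant $1/4$ is sharp for the almost-everywhere statement: when $m=\lceil\gamma n\log n\rceil$ with $0<\gamma<1/4$, with high probability an open set of starting points outside the cone converges to a wrong limit. Since a full step may increase the objective function, the proof rests on an energy inequality for whole trajectories.
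\end{abstract}
\begin{IEEEkeywords}
phaseless recovery, phase retrieval, Gauss-Newton method, random initialization, quadratic convergence.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Phaseless Recovery Problem}
\IEEEPARstart{T}{he} {\em phaseless recovery problem} asks for a signal when only the magnitudes of its linear measurements are known. In the real case we are given $a_1,\ldots,a_m\in\R^n$ and $y_j=\ip{a_j,z}^2$, and we look for $z\in\R^n$ up to sign. The usual least squares formulation is
\begin{equation}\label{eq:f}
\min_{x\in\R^n} f(x):=\frac1{4m}\sum_{j=1}^m\big(\ip{a_j,x}^2-y_j\big)^2 .
\end{equation}

Many provable algorithms first compute a spectral estimate and then refine it. Wirtinger flow \cite{WF} and its truncated form \cite{TWF} converge linearly from $O(n\log n)$ and $O(n)$ Gaussian measurements, respectively. Gao and Xu \cite{GX} proposed to refine by Gauss-Newton steps. For real signals and complex Gaussian vectors, they proved local quadratic convergence when every step uses $O(n\log n)$ fresh measurements. Huang \cite{Huang} removed the re-sampling for complex signals and $m\geq Cn\log^3n$, obtaining a quadratic error recursion with a small additional linear term. Huang and Wang \cite{HW} treated coded diffraction patterns. Related methods include the Levenberg-Marquardt method of \cite{LM} and the prox-linear method of \cite{DR}. The recovery guarantees in all these papers use an initial guess close to the signal.

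Other work dispenses with such a guess. Sun, Qu and Wright \cite{SQW} showed that the complex version of $f$ has no spurious local minimizer when $m\geq Cn\log^3n$, and they minimized it by a trust-region method. The landscape bound was reduced to $Cn\log n$ in \cite{CHLW,McRae}. Liu, Wang and Wu \cite{LWW} showed that one-point convexity near $z$ fails when $m=o(n\log n)$. Chen, Chi, Fan and Ma \cite{CCFM} proved that randomly initialized gradient descent reaches accuracy $\epsilon$ in $O(\log n+\log\frac1\epsilon)$ steps when $m\geq Cn\log^{13}n$. Randomly initialized message passing is analyzed in \cite{CSX}.

These results do not determine the global behavior of the Gauss-Newton method. A favorable landscape helps a descent method, and the full Gauss-Newton step need not decrease $f$. Undamped Newton-type iterations can have attracting cycles even in one variable. To our knowledge, the literature does not settle whether the initialization stage of \cite{GX} can be omitted.

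\subsection{Our contribution}
We show that it can be omitted for real Gaussian sampling vectors. Let $z\neq0$ and $\gamma>0$ be fixed, and let every step use all the noiseless measurements. In Section \ref{sec:init} we define a cone $\MC$ which covers at most a fraction $(n/m)^{n/200}$ of the sphere. Each of the following statements holds with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item If $m\geq\gamma n\log n$ and $\gamma>1/4$, the iterates converge to $\pm z$, eventually quadratically, from almost every $x_0\notin\MC$. They also do so from any one nonzero $x_0$ chosen independently of the data.
\item If $m\geq\gamma n\log n$ with any $\gamma>0$, then from almost every $x_0\notin\MC$ the iterates eventually stay within relative distance $o(1)$ of $\pm z$.
\item If $m=\lceil\gamma n\log n\rceil$ and $\gamma<1/4$, the iteration has an attracting fixed point outside $\MC$ which differs from $\pm z$.
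\end{enumerate}
Thus $\frac14n\log n$ is the exact threshold for recovery from almost every point outside $\MC$. The sample size is of smaller order than in the local analysis \cite{Huang} and in the random-start analysis \cite{CCFM}. Unlike those papers, we do not obtain an iteration count.

The main difficulty is to exclude cycles and other recurrent behavior near the hyperplane orthogonal to $z$. We do not use leave-one-out sequences, and we allow the iterates to align with individual sampling vectors. Each such measurement follows a scalar recursion driven by a weak input. We prove an energy inequality for this recursion, valid for every input, and then sum it over the measurements. This way of combining scalar systems follows the dissipativity and small-gain ideas of control theory \cite{Willems,Zames}. The separation of a small set of large measurements by a bound that is uniform over subsets is also used in the local analysis of \cite{HW}.

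\subsection{Notations}
Unless stated otherwise, the $a_j$ are i.i.d.\ $\mathcal N(0,I_n)$ vectors, and $A$ is the matrix with rows $a_j\zz$. For $S\subset\{1,\ldots,m\}$, we write $A_S$ for the corresponding rows and $\Pi_S$ for the orthogonal projection onto ${\rm span}\{a_j:j\in S\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\hat x=x/\|x\|$, $t_+=\max\{t,0\}$ and $\dist(x,z)=\min\{\|x-z\|,\|x+z\|\}$. Logarithms are natural.

We fix $\gamma>0$, assume $m\geq\gamma n\log n$ with $n$ large, and set
\begin{equation}\label{eq:par}
\alpha=m/n,\qquad \tau=\log\alpha,\qquad \ep_0=\tau^3\alpha^{-1/2},\qquad \ep=\alpha^{-2/5},\qquad \eta=\alpha^{-1/100}.
\end{equation}
Then $\log m\leq(1/\gamma+o(1))\alpha$. The positive constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\gamma$ unless stated otherwise. The notation $o(\cdot)$ refers to $n\to\infty$ and is uniform in $m$, in the points considered and in the iteration number. For vectors and matrices these symbols refer to the norm.

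\subsection{Organization}
Section \ref{sec:init} describes the admissible starting points. Section \ref{sec:gn} introduces the iteration and states the convergence results. The longer proofs are collected in the Appendix.

\section{Initialization}\label{sec:init}

\subsection{Initialization method}
The spectral methods of \cite{WF,TWF,GX} take a leading eigenvector of a weighted sum of the matrices $a_ja_j\zz$. Here one may simply draw $x_0\sim\mathcal N(0,I_n)$. Its length need not be related to $\|z\|$. Apart from a null set, we only exclude points which are close to the span of a few sampling vectors:
\begin{equation}\label{eq:cone}
\MC:=\big\{x\in\R^n:\ \|x-\Pi_Sx\|\leq\eta\|x\|\ \text{ for some $S$ with }|S|\leq n/\tau\big\}.
\end{equation}
This closed cone contains $0$ and does not depend on $z$.

\subsection{The size of the excluded cone}
\begin{theorem}\label{th:cone}
Let $m\geq\gamma n\log n$ with $n$ sufficiently large. For every matrix $A$, the cone $\MC$ covers at most a fraction $\alpha^{-n/200}$ of the unit sphere. For Gaussian $A$ and fixed $x\neq0$, the probability that $x\in\MC$ is at most $\alpha^{-n/200}$. Both statements remain true with $2\eta$ in place of $\eta$ in \eqref{eq:cone}.
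\end{theorem}

\section{Gauss-Newton Method}\label{sec:gn}

\subsection{Gauss-Newton iteration}
Set
\[
G(x):=\frac1m\sum_{j=1}^m(a_j\zz x)^2a_ja_j\zz .
\]
Then $\nabla f(x)=G(x)x-G(z)x$ and $\nabla^2f(x)=3G(x)-G(z)$, and $G(z)$ is computed from the observations. For $m\geq2n-1$, almost surely every $n$ of the $a_j$ are linearly independent, so $G(x)$ is positive definite for all $x\neq0$. Linearizing the residuals at $x$ and solving the least squares problem gives the point
\begin{equation}\label{eq:Phi}
\Phi(x)=x-\tfrac12G(x)^{-1}\nabla f(x)=\tfrac12\big(x+G(x)^{-1}G(z)x\big).
\end{equation}
We have $\Phi(x)\neq0$ because $\ip{\Phi(x),G(z)x}>0$. On the line $\R z$ this is Heron's rule for square roots.

\begin{algorithm}[H]
\caption{Gauss-Newton method without spectral initialization}\label{alg}
\begin{algorithmic}
\Require $A\in\R^{m\times n}$, $y\in\R^m$ and a starting point $x_0\neq0$.
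\State For $k=0,1,2,\ldots$, set $x_{k+1}=\Phi(x_k)$.
\Ensure The sequence $(x_k)$.
\end{algorithmic}
\end{algorithm}

We record three identities. With $u=Ax$ and $v=A\Phi(x)$, the normal equation is
\begin{equation}\label{eq:normal}
A\zz\phi=0,\qquad \phi_j:=u_j^2(2v_j-u_j)-y_ju_j .
\end{equation}
Expanding $f$ and using $\sum_j\phi_j(v_j-u_j)=0$ gives
\begin{equation}\label{eq:energy}
f(x)-f(\Phi(x))=\frac1{4m}\sum_{j=1}^m(v_j-u_j)^2\big(2y_j+6u_j^2-(u_j+v_j)^2\big).
\end{equation}
A measurement that jumps from $u_j=0$ to a large value $v_j$ contributes about $-v_j^4$ to the sum. This is the obstacle to a descent argument. Finally, at a fixed point $x$,
\begin{equation}\label{eq:DPhi}
D\Phi(x)=I-\tfrac12G(x)^{-1}\nabla^2f(x)=-\tfrac12I+\tfrac12G(x)^{-1}G(z).
\end{equation}
This matrix is self-adjoint for the inner product defined by $G(x)$, and its eigenvalues exceed $-1/2$. Hence a fixed point with positive definite Hessian is attracting. For saddle points we adapt the standard argument of \cite{Lee}.

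\begin{prop}\label{pr:null}
Suppose that $n\geq2$, $z\neq0$ and $G(x)$ is positive definite for all $x\neq0$. Let $\NN$ be the set of starting points whose iterates converge to a nonzero fixed point at which $\nabla^2f$ has a negative eigenvalue. Then $\NN$ has Lebesgue measure zero.
\end{prop}
\begin{IEEEproof}
At such a fixed point, let $E\neq\{0\}$ be the sum of the eigenspaces of \eqref{eq:DPhi} with eigenvalues larger than $1$. Let $E'$ be the sum of the others, and use the norm defined by $G$ at that point. Consider two orbits in a sufficiently small closed ball around it. If the $E$-component of their difference is at least as long as the $E'$-component, this remains so, and the $E$-component grows geometrically. Thus the closed set of points whose orbits stay in the ball meets each translate of $E$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all the fixed points in question. Moreover, $\det D\Phi$ is analytic on $\R^n\setminus\{0\}$ and tends to $2^{-n}$ at infinity, so it is nonzero almost everywhere. Therefore preimages of null sets under $\Phi$ are null, and the claim follows.
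\end{IEEEproof}

\subsection{Convergence property of Gauss-Newton method}
\begin{theorem}\label{th:main}
Fix $\gamma>0$. Let $z\in\R^n\setminus\{0\}$ be fixed, let $a_1,\ldots,a_m$ be i.i.d.\ $\mathcal N(0,I_n)$ with $m\geq\gamma n\log n$, and let $y_j=\ip{a_j,z}^2$. With probability $1-o(1)$, the following hold for Algorithm \ref{alg} and every $x_0\notin\MC\cup\NN$, hence for almost every $x_0\notin\MC$.
\begin{enumerate}
\item[(a)] $\limsup_{k\to\infty}\dist(x_k,z)\leq C\alpha^{-1/2}(\log\alpha)^3\|z\|$.
\item[(b)] If $\gamma>1/4$, then $x_k$ converges to $z$ or to $-z$, and for all sufficiently large $k$,
\[
\dist(x_{k+1},z)\leq C\sqrt{n+\log m}\ \dist^2(x_k,z)/\|z\| .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Lemmas \ref{le:escape} and \ref{le:local} show that (a) and (b) hold for every $x_0\neq0$ with $|\ip{\hat x_0,\hat z}|\geq\alpha^{-1/2}\log^4\alpha$, with no exceptional set. Such an $x_0$ may depend on the data. In particular, this covers the real version of the initialization in \cite{GX}.
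\end{remark}

The iteration commutes with linear changes of variables. This allows us to pass from almost every starting point to a prescribed one.

\begin{corollary}\label{co:fixed}
Fix $\gamma>1/4$ and let $m\geq\gamma n\log n$. Let $z,x_0\in\R^n\setminus\{0\}$ be fixed, let the $a_j$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $y_j=\ip{a_j,z}^2$. Then Algorithm \ref{alg} converges to $\pm z$, eventually quadratically, with probability $1-o(1)$, uniformly in $z$, $x_0$ and $\Sigma$.
\end{corollary}
\begin{IEEEproof}
For invertible $L$, the map $x\mapsto Lx$ carries the iteration for $(AL,z)$ to the iteration for $(A,Lz)$. So we may assume $\Sigma=I$. If $x_0\in\R z$, Heron's rule converges. Otherwise, by Theorems \ref{th:cone} and \ref{th:main}, it suffices to prove ${\mathbb P}(x_0\in\NN(A))=0$.

By Proposition \ref{pr:null} and Fubini's theorem, some $x\notin\R z$ satisfies ${\mathbb P}(x\in\NN(A))=0$. Choose an invertible $L$ with $Lz=z$ and $Lx_0=x$. Then $x_0\in\NN(AL)$ if and only if $x\in\NN(A)$. The laws of $A$ and $AL$ have the same null sets, which proves the claim.
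\end{IEEEproof}

\subsection{Failure below the threshold}
\begin{theorem}\label{th:lower}
Fix $0<\gamma<1/4$ and take $m=\lceil\gamma n\log n\rceil$ in the model of Theorem \ref{th:main}. With probability $1-o(1)$, the function $f$ has a local minimizer $x^\sharp\neq\pm z$ with positive definite Hessian and
\[
\|x^\sharp-z\|\asymp\sqrt{(\log n)/n}\ \|z\| ,
\]
and Algorithm \ref{alg} converges to $x^\sharp$ from every point of an open neighborhood of $x^\sharp$ which is disjoint from $\MC$.
\end{theorem}

The construction perturbs $z$ along the sampling vector with the largest observation. Liu, Wang and Wu \cite{LWW} used this direction to disprove one-point convexity.

\begin{remark}
Theorem \ref{th:lower} shows that $1/4$ cannot be lowered in Theorem \ref{th:main}(b). It does not say that a typical random start fails below the threshold. That question remains open here, as do the behavior of orbits starting in $\MC$, the time spent near $z^\perp$, and the case of complex sampling vectors.
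\end{remark}

\section{Appendix}

\subsection{Proof of Theorem \ref{th:cone}}
Put $k=\lfloor n/\tau\rfloor$. It suffices to consider sets of size $k$, and there are at most $(e\alpha\tau)^{n/\tau}\leq e^{2n}$ of them. The unit ball of each span has an $\eta$-net of size at most $(3/\eta)^k$. A ball of radius $3\eta$ covers at most a fraction $(C\eta)^{n-1}$ of the sphere. So the cone with parameter $2\eta$ covers at most a fraction $C^n\eta^{n-k-1}\leq\alpha^{-n/200}$. The statement for fixed $x$ follows from the rotation invariance of $A$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:main}}
By scaling we assume $\|z\|=1$. We first show that an orbit approaches $\pm z$ once it leaves a thin slab around $z^\perp$. We then show that an orbit which starts outside $\MC$ and never leaves the slab converges to a saddle point.

\subsubsection{Estimates for the sampling vectors}
Let $s=Az$, $H=\{j:|s_j|>\tau/2\}$ and $\chi(t)=\max\{-\tau,\min\{t,\tau\}\}$. Define
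\begin{gather*}
G^\chi(x,x')=\frac1m\sum_j\chi(a_j\zz x)\chi(a_j\zz x')a_ja_j\zz,\qquad
G_{S^c}(x,x')=\frac1m\sum_{j\notin S}(a_j\zz x)(a_j\zz x')a_ja_j\zz,\\
\Gb(x,x')=\ip{x,x'}I+x(x')\zz+x'x\zz .
\end{gather*}

\begin{lemma}\label{le:random}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(i)] $\|A\|\leq2\sqrt m$, and $\|A_SA_S\zz/n-I\|\lesssim\sqrt{\kappa_S}+\kappa_S$ for all $S\neq\emptyset$, where $\kappa_S=\frac{|S|}n\log\frac{em}{|S|}$.
\item[(ii)] $\|G^\chi(x,x')-\Gb(x,x')\|\leq\ep_0$ whenever $\|x\|,\|x'\|\leq10$.
\item[(iii)] $\sum_{j\in H}y_j^2\leq n\alpha^{-10}$, $\sum_jy_j^2\geq2m$ and $\max_jy_j=(2+o(1))\log m$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The singular values of an $n\times k$ Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}. Applied to $A$, this bounds $\|A\|$. Applied to $A_S\zz$ with $k=|S|$ and $t^2=4k\log(em/k)$, it gives the rest of (i) by a union bound.

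For (ii), fix $x,x'$ and a unit vector $v$. The summands of $\ip{v,G^\chi(x,x')v}$ have sub-exponential norm $O(\tau^2)$ and mean $\ip{v,\Gb(x,x')v}+O(e^{-c\tau^2})$. By Bernstein's inequality, a deviation larger than $\ep_0/4$ has probability at most $2e^{-cn\tau^2}$. Take an $\alpha^{-3}$-net for $x$ and $x'$ and a $1/4$-net for $v$. There are at most $e^{Cn\tau}$ triples, so the error in (ii) is at most $(1/2+o(1))\ep_0$ on the nets. Moving $x$ or $x'$ by $\alpha^{-3}$ changes each weight by at most $\tau/\alpha$, except for at most $4m\alpha^{-4}$ weights, which change by at most $2\tau^2$. By (i), the matrix changes by $O(\tau^2/\alpha)$. This proves (ii).

Part (iii) follows from Markov's inequality, the law of large numbers and the asymptotics of Gaussian maxima.
\end{IEEEproof}

The rest of the proof is deterministic on this event. For $\tau\leq\lambda\leq\alpha$ and $\|x\|\leq10$ we have
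\begin{gather}
\#\{j:|a_j\zz x|>\lambda\}\lesssim n/\lambda^2,\label{eq:count}\\
|S|\lesssim n/\lambda^2\quad\Longrightarrow\quad\|A_SA_S\zz/n-I\|\lesssim\sqrt\tau/\lambda .\label{eq:rip}
\end{gather}
The second line is (i). For the first, suppose the count $k$ exceeds $n/\alpha^2$. Then (i) gives $\lambda^2k\lesssim n+k\tau$, and $\tau=o(\lambda^2)$. We call $S$ {\em small} if $|S|\lesssim n/\tau^2$. For a small set, $\|A_Sx\|=(1+o(1))\sqrt n\|\Pi_Sx\|$. Note also that $G(x)\succeq\frac12\|x\|^2I$ by (ii), and that $y_j\lesssim\alpha$ by (iii).

\begin{lemma}\label{le:off}
Suppose that $|S|\lesssim n/\alpha$, that $\|x\|,\|x'\|\leq10$, and that $|a_j\zz x|+|a_j\zz x'|\lesssim\sqrt\alpha$ for $j\notin S$. Then
\[
\big\|A_S\big(G_{S^c}(x,x')-\Gb(x,x')\big)\big\|\lesssim\ep_0\sqrt n .
\]
\end{lemma}
\begin{IEEEproof}
The terms of $G^\chi$ with $j\in S$ sum to $O(\tau^2/\alpha)$. By Lemma \ref{le:random}(ii), it remains to bound the effect of clipping for $j\notin S$. For $\lambda=2^i\tau\lesssim\sqrt\alpha$, $i\geq0$, let $S_\lambda$ consist of the $j\notin S$ with $\lambda<\max\{|a_j\zz x|,|a_j\zz x'|\}\leq2\lambda$. By \eqref{eq:count}, and \eqref{eq:rip} for $S\cup S_\lambda$, we have $\|A_SA_{S_\lambda}\zz\|\lesssim n\sqrt\tau/\lambda$. So $S_\lambda$ contributes at most $Cm^{-1}(n\sqrt\tau/\lambda)\lambda^2\sqrt n$. The sum over $\lambda$ is $O(\sqrt{n\tau/\alpha})$.
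\end{IEEEproof}

\subsubsection{Orbits that leave the slab}
For $x\neq0$ write $r=\|x\|$, $\rho=\ip{\hat x,z}$ and $\hat u=A\hat x$, and set
\begin{gather*}
B=\frac1m\sum_j(\hat u_j^2-\tau^2)_+a_ja_j\zz,\qquad K=(I+B)^{-1},\qquad \zeta=\ip{\hat x,(I-K)\hat x}\in[0,1],\\
\Xi(x)=\frac1m\sum_j\hat u_j^2\min\{(\hat u_j^2-\tau^2)_+,\alpha\}.
\end{gather*}
Both $\zeta$ and $\Xi$ measure the alignment of $x$ with individual sampling vectors. A subscript $k$ means evaluation at $x_k$.

\begin{lemma}\label{le:step}
For every $x\neq0$:
\begin{enumerate}
\item[(i)] $\|K\xi-\xi\|\lesssim\ep_0$ if $\xi=z$, or if $\|\xi\|\leq1$ and $\|A\xi\|_\infty\leq\tau$;
\item[(ii)] $\zeta\asymp\Xi(x)$;
\item[(iii)] $2r\Phi(x)=(r^2I+\beta K)\hat x+2\rho z+O(\ep_0)$, where $\beta=(1-4\rho^2)/(3-2\zeta)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\ip{\xi,(I-K)\xi}=\min_v\{\|\xi-v\|^2+\ip{v,Bv}\}$. Let $S=\{j:\hat u_j^2-\tau^2>\alpha\}$, enlarged by $H$ in case (i). Then $|S|\lesssim n/\alpha$. The part $B'$ of $B$ with $j\notin S$ has weights at most $\alpha$ on a small set, so $\|B'\|\leq2$. Taking $v=\xi-\Pi_S\xi$ gives
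\[
\ip{\xi,(I-K)\xi}\lesssim\|A_S\xi\|^2/n+\ip{\xi,B'\xi}.
\]
In case (i) the right side is $O(\tau^2/\alpha)$, and $(I-K)^2\preceq I-K$. For $\xi=\hat x$ it equals $\Xi(x)$. For the reverse inequality in (ii), use $\|\hat x-v\|^2\geq\frac1{2n}\sum_{|\hat u_j|>\tau}(\hat u_j-a_j\zz v)^2$ and minimize term by term.

For (iii), write $2r\Phi(x)=r^2\hat x+w$, where $w$ minimizes $\sum_j(\hat u_ja_j\zz w-y_j)^2$. Since $G(\hat x)\succeq I/2$, replacing $y_j$ by $\chi(s_j)^2$ changes $w$ by $O(\alpha^{-5})$. After this replacement, $(G^\chi(\hat x,\hat x)+B)w=G^\chi(z,z)\hat x$. Thus $\|w\|\lesssim1$ and
\[
(I+B)w=\beta'\hat x+2\rho z+O(\ep_0),\qquad\beta'=1-2\ip{\hat x,w}.
\]
By (i), $w=\beta'K\hat x+2\rho z+O(\ep_0)$. Taking the inner product with $\hat x$ gives $\beta'=\beta+O(\ep_0)$.
\end{IEEEproof}

In particular $r_{k+1}\leq r_k/2+C/r_k$. Hence every orbit satisfies
\begin{equation}\label{eq:div}
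\sum_k(1+r_k^2)^{-1}=\infty .
\end{equation}

\begin{lemma}\label{le:escape}
If $\pm\rho_l\geq\tau\ep_0$ for some $l$, then $\limsup_k\|x_k\mp z\|\lesssim\ep_0$.
\end{lemma}
\begin{IEEEproof}
Since $\Phi$ is odd, consider $\hat x=\rho z+p$ with $\rho>0$, $p\perp z$ and $t:=\|p\|/\rho\leq1/(\tau\ep_0)$. By Lemma \ref{le:step},
\[
2r\Phi(x)=\lambda_1\rho z+(r^2I+\beta K)p+O(\ep_0),\qquad\lambda_1=r^2+\beta+2,\qquad\ip{z,Kp}=O(\ep_0).
\]
Also $1-\zeta\geq\rho^2-C\ep_0$, which gives $1+\beta\geq\frac23\|p\|^2-C\ep_0$. With $\lambda_2=\max\{r^2,|r^2+\beta|\}\geq\|r^2I+\beta K\|$ we obtain
\[
\lambda_1\asymp1+r^2,\qquad\lambda_1-\lambda_2\geq\min\{1,2r^2+\|p\|^2\}-C\ep_0 .
\]
Let $t'$ and $r'$ denote the values at $\Phi(x)$. The sign of $\rho$ is preserved, and
\begin{equation}\label{eq:tan}
t'-t\leq\frac{-(\lambda_1-\lambda_2)t+C\ep_0(1+t)^2}{\lambda_1-C\ep_0(1+t)} .
\end{equation}
If $t\geq1/10$, then $t'\leq(1-c/(1+r^2))t$. If $t\leq1/9$, then $t'\leq t+C\ep_0$ and $r'\geq0.9$. By \eqref{eq:div}, we have $t_k\leq1/9$ and $r_k\geq0.9$ for all large $k$. From then on $\lambda_1-\lambda_2\geq1/2$, and \eqref{eq:tan} gives the same contraction whenever $t\geq C\ep_0$. So eventually $t_k\lesssim\ep_0$. Then $\beta_k=-1+O(\ep_0)$ and $r_{k+1}=(1+O(\ep_0))(r_k+1/r_k)/2$. Hence eventually $r_k=1+O(\ep_0)$.
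\end{IEEEproof}

\begin{lemma}\label{le:local}
Let $\gamma>1/4$. There is $\theta=\theta(\gamma)<1$ such that $\|x-z\|\leq\ep$ implies
\[
\|\Phi(x)-z\|\leq\min\big\{\theta\|x-z\|,\ C\sqrt{n+\log m}\,\|x-z\|^2\big\}.
\]
\end{lemma}
\begin{IEEEproof}
Put $h=x-z$, $h'=\Phi(x)-z$, $t=Ah$, $t'=Ah'$ and $u=s+t$. In \eqref{eq:normal} we have $\phi_j=2u_j^2t_j'-u_jt_j^2$. The identity $\ip{\phi,t'}=0$ and the Cauchy-Schwarz inequality give $4\sum_j(u_jt_j')^2\leq\sum_jt_j^4$. Since $\|a_j\|^2\lesssim n+\log m$, the quadratic bound follows.

Let $\Delta=\|h\|+\|h'\|$ and $S=H\cup\{j:|t_j|>1\}$. By \eqref{eq:count}, $|S|\lesssim\ep^2n$, and hence $\|\Pi_Sz\|=o(1)$. Outside $S$, neither $u_j$ nor $s_j$ is clipped. Therefore $G_{S^c}(x,x)$ and $G_{S^c}(x,z)$ both equal $I+2zz\zz+o(1)$, and \eqref{eq:normal} becomes
\[
2(I+2zz\zz)h'+A_S\zz\phi_S/m=o(\Delta).
\]
The second term is $O(\Delta)$ and lies in the range of $\Pi_S$. Taking the inner product with $z$ gives $\ip{z,h'}=o(\Delta)$. So $h'=-A_S\zz\phi_S/(2m)+o(\Delta)$. By \eqref{eq:rip}, $\|h'\|=\|t_S'\|/\sqrt n+o(\Delta)$ and $2\alpha t'_S+\phi_S=o(\alpha\sqrt n\Delta)$. Thus, up to a vector of norm $o(\sqrt n\Delta)$,
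\[
t_j'=\frac{u_j(u_j-s_j)}{2(\alpha+u_j^2)}\,t_j,\qquad j\in S .
\]
Finally,
\[
\sup_{u\in\R}\frac{|u(u-s_j)|}{2(\alpha+u^2)}=\frac{1+\sqrt{1+y_j/\alpha}}4\leq\frac{1+\sqrt{1+2/\gamma}}4+o(1),
\]
and the last constant is less than $1$ exactly when $\gamma>1/4$.
\end{IEEEproof}

\subsubsection{A scalar energy inequality}
In this part $b\in[0,b_0]$, and all constants depend only on $b_0$. Let $P(u)=u^4/4-bu^2/2$. For a real sequence $(u_k)$, put $\delta_k=u_{k+1}-u_k$ and define its {\em input} and its {\em dissipation} by
\begin{align}
q_k&=2(1+u_k^2)\delta_k+P'(u_k),\label{eq:q}\\
D_k&=q_k\delta_k-P(u_{k+1})+P(u_k)=\tfrac14\delta_k^2\big(8+2b+6u_k^2-(u_k+u_{k+1})^2\big).\label{eq:D}
\end{align}
Equivalently, $u_{k+1}=F(u_k,q_k)$, where
\begin{equation}\label{eq:F}
F(u,q)=\frac{u^3+(b+2)u+q}{2(1+u^2)},\qquad|F(u,q)|\leq\frac{|u|+|q|}2+C .
\end{equation}
The next lemma bounds the total negative dissipation by the variation of the input. The sequence $g$ in it represents the overshoots that follow large jumps.

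\begin{lemma}\label{le:scalar}
There is an integer $N_0=N_0(b_0)\geq2$ with the following property. Let $R\geq2$, and let $(u_k)_{k\in\mathbb Z}$ satisfy $|u_k|\leq R$, $u_k=0$ for $k<0$, and $u_k\to0$. Set
\[
\MA=\{k:|u_l|\geq1\text{ for some }l\text{ with }|l-k|\leq N_0\},\qquad
Z_\ell=\sum_{k:\ k\in\MA\text{ or }k+\ell\in\MA}(q_{k+\ell}-q_k)^2 .
\]
Then $D_k\geq\delta_k^2$ for $k\notin\MA$. Moreover, there is a sequence $(g_k)$ with $g_k=g_{k+1}=0$ for $k\notin\MA$ such that $\Gamma=\sum_kg_k^2$ and $\delta_k'=\delta_k-(g_{k+1}-g_k)$ satisfy
\begin{gather}
\sum_{k\in\MA}D_k\geq c\sum_{k\in\MA}(\delta_k')^2-CZ_1-\sqrt{\Gamma Z_1},\label{eq:s1}\\
\Gamma\leq C\big(\ell Z_1+\ell^{-2}Z_\ell\log R\big)\qquad\text{for every integer }\ell\geq1 .\label{eq:s2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Write $\Delta q_k=q_{k+1}-q_k$. Call $k$ {\em bad} if $(u_k+u_{k+1})^2\geq6u_k^2+4$. If $k$ is not bad, then $D_k\geq\delta_k^2$. If $k$ is bad, then $|u_{k+1}|\geq\max\{1,1.4|u_k|\}$, so $k\in\MA$. Whenever $P'(U)=q$, we have
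\begin{equation}\label{eq:factor}
F(u,q)-U=(u-U)\,\frac{u^2-uU-U^2+b+2}{2(1+u^2)} .
\end{equation}

{\em Step 1: constant input.} Fix $q$ and put $W(u)=P(u)-qu$. We claim that every orbit of $F(\cdot,q)$ which starts at a non-fixed point eventually has a smaller value of $W$.

A cycle $\{u,v\}$ of length two would satisfy $u^2-uv+v^2+b+4=0$, which is impossible. Coppel's theorem \cite{Coppel} says that if a continuous self-map of a compact interval has no cycle of length two, then every orbit converges to a fixed point. It applies by \eqref{eq:F}, and the fixed points are the critical points of $W$.

If $W$ has only one critical point, that point is its unique minimizer and the claim follows. Otherwise some critical point $U$ has $3U^2\leq b$. The fraction in \eqref{eq:factor} is then positive, so each open half-line bounded by $U$ is invariant. If the half-line contains no critical point, the orbit tends to $U$, which is the unique minimizer of $W$ on its closure. If it contains one, that point is the unique minimizer there. In this case the orbit cannot tend to $U$, because $F(u,q)-u=-W'(u)/(2+2u^2)$ points away from $U$ near $U$. The claim follows in both cases.

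{\em Step 2: large input.} Choose $Q_0$ large. For $|q|\geq Q_0$, let $U(q)$ be the unique real root of $P'(U)=q$, and extend $U$ linearly to $[-Q_0,Q_0]$. This function is odd and $1$-Lipschitz, and $U(q)\sim q^{1/3}$ at infinity. For $|q|\geq Q_0$ and $t=u/U(q)$ we have:
\begin{enumerate}
\item[(a)] if $t\geq-0.6$, then $F(u,q)/U(q)\geq0.9$;
\item[(b)] if $t\notin[-0.6,0.85]$, then $|F(u,q)-U(q)|\leq0.8|u-U(q)|$, and the step is not bad.
\end{enumerate}
Indeed, (a) amounts to $U^2(t^3-1.8t^2+1)+(b+2)t\geq b+1.8$, and $t^3-1.8t^2+1=(t-1.2)^2(t+0.6)+0.136$. In (b), as $|q|\to\infty$, the fraction in \eqref{eq:factor} tends uniformly to $(1-t^{-1}-t^{-2})/2\in[-0.79,0.63]$. Also $1+F/u$ tends uniformly to $(3+t^{-3})/2$, whose modulus is at most $2.32<\sqrt6$.

Put $U_k=U(q_k)$ and $e_k=u_k-U_k$. Let $Q_1$ be the maximum of $|q_k|$ over $|u_k|,|u_{k+1}|\leq1$ and $b\leq b_0$, and set $\tilde q_k={\rm sign}(q_k)(|q_k|-Q_1)_+$. Since $\tilde q$ vanishes outside $\MA$,
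\begin{equation}\label{eq:soft}
\sum_k(\tilde q_{k+\ell}-\tilde q_k)^2\leq Z_\ell .
\end{equation}
Let $Q$ be a sufficiently large constant, in terms of $b_0,Q_0,Q_1$. Call $k$ {\em critical} if $|q_k|\geq Q$ and $u_k/U_k\in[-0.6,0.85]$. By (b), a bad time with $|q_k|\geq Q$ is critical.

{\em Step 3: a critical time is preceded by a change of input.} Let $k$ be critical, and let $k^-$ be the preceding critical time, or $-\infty$ if there is none. For $l<k$, call $[l,k]$ {\em steady} if $|q_i-q_k|\leq|q_k|/100$ on it. Then $U_i/U_k\in[0.996,1.004]$ on $[l,k]$.

On a steady interval, $u_i/U_i<-0.6$ for $l\leq i<k$. Otherwise repeated use of (a) would give $u_k/U_k>0.85$. Hence (b) gives $|e_{i+1}|\leq0.81|e_i|$ for these $i$. Since $|e_k|\geq0.15|U_k|\geq1$ and $|u_l|\geq|e_l|/3$, we conclude that
\begin{equation}\label{eq:steady}
[l,k]\text{ steady}\quad\Longrightarrow\quad l>k^-\ \text{ and }\ k-l\leq C\log(2+|u_l|),
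\end{equation}
with $C$ independent of $Q$. We draw two consequences.

First, we claim that $|q_k|\leq\sum_{k^-\leq i<k}(\tilde q_{i+1}-\tilde q_i)^2$. If not, then $|q_i-q_k|\leq\sqrt{|q_k|(k-i)}+2Q_1$ for $k^-\leq i\leq k$. Put $l=k-\lfloor|q_k|^{1/2}\rfloor$. The interval $[\max\{l,k^-\},k]$ is steady, so $l>k^-$. Iterate the bound in \eqref{eq:F} from $k^-$, where $|u_{k^-}|\leq|q_{k^-}|$, or from $-\infty$. This gives
\[
|u_l|\lesssim\sum_{k^-\leq i<l}2^{i-l}(1+|q_i|)\lesssim|q_k| .
\]
Now \eqref{eq:steady} gives $|q_k|^{1/2}\lesssim\log|q_k|$, which is false for large $Q$. Summing the claim and using \eqref{eq:soft}, we get
\begin{equation}\label{eq:crit1}
\sum_{k\text{ critical}}|q_k|\leq Z_1 .
\end{equation}

Second, let $N=\lceil C\log R\rceil$ with $C$ large. By \eqref{eq:steady}, the interval $[\max\{k^-,k-N\},k]$ is not steady. So it contains an $l$ with $|q_k|\lesssim|\tilde q_k-\tilde q_l|$. Cut $[l,k]$ at the points of one residue class modulo $\ell$. This leaves at most $N/\ell$ pieces of length $\ell$ and at most $2\ell$ single steps. Apply the Cauchy-Schwarz inequality and average over the $\ell$ classes to obtain
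\[
q_k^2\lesssim\ell\sum_{l\leq i<k}(\tilde q_{i+1}-\tilde q_i)^2+\frac N{\ell^2}\sum_{l\leq i<k}(\tilde q_{i+\ell}-\tilde q_i)^2 .
\]
The intervals $[l,k)$ of different critical times are disjoint. Hence
\begin{equation}\label{eq:crit2}
\sum_{k\text{ critical}}q_k^2\lesssim\ell Z_1+\ell^{-2}Z_\ell\log R .
\end{equation}

The constant $Q$ is now fixed. We cover the bad times by disjoint segments $[k,k')\subset\MA$. Each segment starts at the first bad time $k$ that is not yet covered.

{\em Step 4: segments with $|q_k|<Q$.} The triples $(u,q,b)$ with $|q|\leq Q$ which produce a bad step form a compact set, by \eqref{eq:F}. For constant input, the sum of the $D_i$ is the decrease of $W$. By Step 1, continuity and a finite cover, there are $N_0\geq2$ and $c_1>0$ with the following property. Each such triple has a number $N_1\leq N_0$ for which
\[
|\Delta q_i|\leq c_1\ \text{ for }k\leq i<k+N_1-1\quad\Longrightarrow\quad\sum_{k\leq i<k+N_1}D_i\geq c_1 .
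\]
If the hypothesis holds, put $k'=k+N_1$. Otherwise put $k'=i+1$ for the first $i$ at which it fails. In either case $u_k,\ldots,u_{k'}$ are bounded by a constant. Therefore
\begin{equation}\label{eq:short}
\sum_{k\leq i<k'}D_i\geq c\sum_{k\leq i<k'}\delta_i^2-C\sum_{k\leq i<k'}(\Delta q_i)^2 .
\end{equation}
The segment lies in $\MA$ because $|u_{k+1}|\geq1$.

{\em Step 5: segments with $|q_k|\geq Q$.} Call $i$ {\em settled} if $|e_i|(1+|U_i|)\leq\Lambda$, where $\Lambda$ is a large constant. Let $k'$ be the first settled time after $k$. Every $i$ with $|u_i|,|u_{i+1}|\leq1$ is settled, so $k'$ exists and $[k,k')\subset\MA$. Set $g_i=e_i$ for $k<i<k'$ on these segments, and set $g_i=0$ at all other times. This sequence has the required support. In the rest of this step, sums run over $k\leq i<k'$.

If $i$ is neither settled nor critical, then $|u_{i+1}-U_i|\leq0.8|e_i|$. For $|q_i|\geq Q$ this is (b). For $|q_i|<Q$ it follows from \eqref{eq:F}, since $|e_i|\geq\Lambda/(1+Q)$. If $i$ is critical, as $k$ is, then $|u_{i+1}-U_i|\lesssim|q_i|$. As $U$ is $1$-Lipschitz, we obtain
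\[
\sum g_{i+1}^2\lesssim\sum(\Delta q_i)^2+\sum_{i\text{ critical}}q_i^2 .
\]
Summing over the segments and using \eqref{eq:crit2} proves \eqref{eq:s2}.

Next, $\delta_i'$ equals $U_{i+1}-U_i$, with the additional term $-e_k$ at $i=k$ and $e_{k'}$ at $i=k'-1$. Since $e_k^2\lesssim|q_k|$ and $|e_{k'}|\leq\Lambda$,
\begin{equation}\label{eq:long1}
\sum(\delta_i')^2\lesssim|q_k|+\sum(\Delta q_i)^2 .
\end{equation}
Let $V(u,q)=P(u)-qu+\int_0^qU$. For $|q|\geq Q_0$, its minimum over $u$ is attained at $U(q)$ and does not depend on $q$. So $V\geq-C$ everywhere, and Taylor's formula gives $V(u_i,q_i)\leq C$ at settled times. Moreover,
\[
D_i=V(u_i,q_i)-V(u_{i+1},q_{i+1})-e_{i+1}\Delta q_i+O\big((\Delta q_i)^2\big).
\]
Summing this identity gives
\begin{equation}\label{eq:long2}
\sum D_i\geq-C|q_k|-C\sum(\Delta q_i)^2-\sum|g_{i+1}\Delta q_i| .
\end{equation}
Now add \eqref{eq:short}, \eqref{eq:long1} and \eqref{eq:long2} over all segments. Use \eqref{eq:crit1}, the Cauchy-Schwarz inequality, and $D_i\geq\delta_i^2=(\delta_i')^2$ outside the segments. This proves \eqref{eq:s1}.
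\end{IEEEproof}

\subsubsection{Orbits that stay in the slab}
In this part we assume that
\begin{equation}\label{eq:slab}
x_0\notin\MC,\qquad|\rho_k|<\tau\ep_0\quad\text{for all }k\geq0 .
\end{equation}
Write $d_k=x_{k+1}-x_k$, $w_k=2x_{k+1}-x_k$ and $\mu_k=\beta_k/(r_k^2+\beta_k)\in(0,1)$. Here $\beta_k\in[1/4,1]$, so $\mu_k\asymp(1+r_k^2)^{-1}$. Lemma \ref{le:step} gives
\begin{equation}\label{eq:slabstep}
\frac{2r_k}{r_k^2+\beta_k}\,x_{k+1}=\hat x_k-\mu_k(I-K_k)\hat x_k+O(\mu_k\tau\ep_0).
\end{equation}
The norm of $\hat x_k-\mu_k(I-K_k)\hat x_k$ lies between $1-\mu_k\zeta_k$ and $1-\mu_k\zeta_k/2$. Consequently,
\begin{equation}\label{eq:heron}
r_{k+1}=\big(1+O(\mu_k\zeta_k+\tau\ep_0)\big)\,\frac12\Big(r_k+\frac1{3r_k}\Big),\qquad
\ip{x_k,w_k}=\frac13+O(\zeta_k+\tau\ep_0).
\end{equation}
Call $k$ {\em calm} if $\zeta_k\leq\ep$ and $|r_k^2-1/3|\leq C_1\ep$. If the constant $C_1$ is large enough, then every calm $k$ satisfies
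\begin{equation}\label{eq:calm}
|r_{k+1}^2-1/3|\leq C_1\ep,\qquad\|d_k\|^2=r_{k+1}^2-\ip{x_k,w_k}\lesssim\ep .
\end{equation}
We rescale the measurements by setting
\[
u_{j,k}=\frac{a_j\zz x_k}{\sqrt{\alpha/3}},\qquad b_j=\frac{3y_j}\alpha\leq b_0:=\frac7\gamma,\qquad\nu^2=\frac{3n}\alpha,\qquad
\sigma_k^2=\frac1{\nu^2}\sum_j\big(|u_{j,k}|-\tfrac12\big)_+^2 .
\]
Define $q_{j,k}$ and $D_{j,k}$ by \eqref{eq:q} and \eqref{eq:D} with $b=b_j$. If $\phi_k$ is the vector in \eqref{eq:normal} at $x_k$, then
\begin{equation}\label{eq:phiq}
(\alpha/3)^{3/2}q_{j,k}=\phi_{j,k}+\tfrac23\alpha\,a_j\zz d_k .
\end{equation}
When $\sigma_k\lesssim\ep$, only $O(\ep^2\nu^2)$ indices have $|u_{j,k}|\geq3/4$, and
\begin{equation}\label{eq:mass}
\|A_Sx_k\|+\|A_Sz\|\lesssim\ep\sqrt n\qquad\text{whenever }|S|\lesssim\ep^2\nu^2 .
\end{equation}
The following lemma says that the scalar recursions are only weakly coupled. We write $q_{S,k}=(q_{j,k})_{j\in S}$.

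\begin{lemma}\label{le:couple}
Let $k$ and $l$ be calm.
\begin{enumerate}
\item[(i)] If $|S|\lesssim\nu^2$, then $\|q_{S,k}\|\lesssim\ep\nu$.
\item[(ii)] $\sigma_k\lesssim1$ and $\sigma_{k+1}\leq0.95\sigma_k+C\ep$.
\item[(iii)] If $\sigma_k,\sigma_{k+1},\sigma_l,\sigma_{l+1}\lesssim\ep$ and $|S|\lesssim\ep^2\nu^2$, then
\[
\|q_{S,k}-q_{S,l}\|\lesssim\ep\nu\big(\|x_k-x_l\|+\|x_{k+1}-x_{l+1}\|\big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We omit the subscript $k$ and use primes for time $l$.

(i) By \eqref{eq:count}, we may enlarge $S$ to contain every $j$ with $\max\{|u_{j,k}|,|u_{j,k+1}|\}>1/2$. The normal equation reads
\[
A_S\zz\phi_S/m=-G_{S^c}(x,x)w+G_{S^c}(z,z)x .
\]
Also
\[
\Gb(x,x)w-\Gb(z,z)x=r^2w+(2\ip{x,w}-1)x-2\ip{z,x}z=\tfrac23d+O(\ep).
\]
Apply $A_S$ and use Lemma \ref{le:off} and \eqref{eq:rip}. We get $\phi_S/\alpha=-\frac23A_Sd+O(\ep\sqrt n)$, and \eqref{eq:phiq} gives (i).

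(ii) Use the enlarged set $S$ from (i). It is small, so $\sigma_k\lesssim1$. For $j\notin H$ we have $b_j=o(1)$. Then $|F(u,0)|\leq1/2$ for $|u|\leq1/2$, and $|F(u,0)|\leq0.95|u|$ for $|u|\geq1/2$. Hence
\[
\big(|u_{j,k+1}|-\tfrac12\big)_+\leq0.95\big(|u_{j,k}|-\tfrac12\big)_++|q_{j,k}| .
\]
For $j\in H$ the same bound holds with an additional constant, by \eqref{eq:F}. Take the Euclidean norm over $S$, and use (i) and $|H|\leq\ep^2\nu^2$.

(iii) Let $\Delta=\|x_k-x_l\|+\|x_{k+1}-x_{l+1}\|$. Enlarge $S$ by the indices with $|u_j|\geq1$ at one of the four times. Subtracting the two normal equations gives
\[
-A_S\zz(\phi-\phi')_S/m=G_{S^c}(x,x)(w-w')+\big(G_{S^c}(x+x',w')-G_{S^c}(z,z)\big)(x-x').
\]
Apply $A_S$. By Lemma \ref{le:off}, we may replace $G_{S^c}$ by $\Gb$ with error $O(\ep\sqrt n\Delta)$. The right side then becomes
\[
A_S\big(r^2(w-w')+(2\ip{x',w'}-1)(x-x')\big)=\tfrac23A_S(d-d')+O(\ep\sqrt n\Delta),
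\]
plus multiples of $A_Sz$, $A_Sx$, $A_Sx'$ and $A_Sw'$ with coefficients $O(\Delta)$. These multiples are $O(\ep\sqrt n\Delta)$ by \eqref{eq:mass}. We conclude as in (i).
\end{IEEEproof}

\begin{lemma}\label{le:enter}
Under \eqref{eq:slab}, there is a calm time $k_0$ with $\zeta_{k_0}=o(\ep)$ and $\sigma_{k_0}\lesssim\ep$.
\end{lemma}
\begin{IEEEproof}
Let $\xi$ be the point of the polytope $\{v:\|Av\|_\infty\leq\tau\}$ nearest to $\hat x_0$. Then $\|\xi\|\leq1$ and $\ip{\xi,\hat x_0}\geq\|\xi\|^2$. The vector $\hat x_0-\xi$ lies in the span of the $a_j$ with $|a_j\zz\xi|=\tau$. By \eqref{eq:count} for $2\xi$, there are at most $n/\tau$ of these. Since $x_0\notin\MC$, we have $\|\xi\|>\eta$. Thus $\omega_k:=\ip{\xi,\hat x_k}$ satisfies $\omega_0\geq\eta^2$.

As long as $\omega_k\geq\eta^2/2$, equation \eqref{eq:slabstep} and Lemma \ref{le:step}(i) give
\[
\log\omega_{k+1}\geq\log\omega_k+\tfrac12\mu_k\zeta_k-C\mu_k\tau\ep_0\eta^{-2}.
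\]
Consider the longest initial range of times with $\sum\mu_k\leq\alpha^{0.45}$. It is finite by \eqref{eq:div}. Since $\alpha^{0.45}\tau\ep_0\eta^{-2}=o(1)$, the bound $\omega_k\geq\eta^2/2$ persists on this range. Since $\omega_k\leq1$, we get $\sum\mu_k\zeta_k\lesssim\tau$ there. The range contains at least $c\alpha^{0.45}/\tau^2$ disjoint blocks of consecutive times, each with $\sum\mu_k\geq\tau^2$. On one of them, $\sum\mu_k\zeta_k\lesssim\tau^3\alpha^{-0.45}=o(\ep)$.

On this block, \eqref{eq:heron} is Heron's rule for $\sqrt{1/3}$ with relative error $o(\ep)$. After one step, $r_k\geq1/2$. While $r_k\geq2$ we have $r_{k+1}\leq0.6r_k$, so these steps contribute $O(1)$ to $\sum\mu_k$. After $O(\tau)$ further steps, $r_k^2=1/3+o(\ep)$. At least $\tau^2/2$ steps remain. They have $\mu_k\asymp1$, so they have $\zeta_k=o(\ep)$ and are calm. By Lemma \ref{le:couple}(ii), the last of them has $\sigma_k\lesssim\ep$.
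\end{IEEEproof}

\begin{lemma}\label{le:finite}
Under \eqref{eq:slab}, every $k\geq k_0$ is calm and has $\sigma_k\lesssim\ep$. Moreover, $\sum_k\|d_k\|^2<\infty$.
\end{lemma}
\begin{IEEEproof}
Shift time so that $k_0=0$. Suppose that $0,\ldots,T-1$ are calm. By \eqref{eq:calm} and Lemma \ref{le:couple}(ii), we have $|r_k^2-1/3|\leq C_1\ep$ and $\sigma_k\lesssim\ep$ for $0\leq k\leq T$. We shall prove that $\zeta_T=o(\ep)$ and that $\sum_{0\leq k<T}\|d_k\|^2\lesssim1$, uniformly in $T$. The lemma then follows by induction.

{\em Step 1: the scalar sequences.} Keep $u_{j,k}$ for $0\leq k\leq T$, and redefine it as $0$ for $k<0$ and as $2^{T-k}u_{j,T}$ for $k>T$. For these sequences,
\begin{equation}\label{eq:ext}
q_{j,k}=0\quad(k<-1),\qquad q_{j,-1}=2u_{j,0},\qquad q_{j,k}=-(1+b_j)u_{j,k}\quad(k\geq T).
\end{equation}
Apply Lemma \ref{le:scalar} to each $j$ with $R=C\sqrt n$, so that $\log R\lesssim\alpha$. We obtain sets $\MA_j$ and vectors $g_k=(g_{j,k})_j$. From now on, $\Gamma$ and $Z_\ell$ denote $\nu^{-2}$ times the sums over $j$ of the quantities in that lemma. The sets $S_k=\{j:k\in\MA_j\}$ have size $O(\ep^2\nu^2)$. They satisfy $S_k\subset S_0$ for $k<0$ and $S_k\subset S_T$ for $k>T$. Both $g_k$ and $g_{k+1}$ are supported in $S_k$. Define
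\[
p_k=\frac{\sqrt{\alpha/3}}nA\zz g_k,\qquad d_k'=d_k-(p_{k+1}-p_k),\qquad Y=\sum_{0\leq k<T}\|d_k'\|^2 .
\]
Then $\sum_k\|p_k\|^2\lesssim\Gamma$ and $\sum_{0\leq k<T}\|d_k\|^2\lesssim Y+\Gamma$.

{\em Step 2: the size of the overshoots.} For $0\leq k<k+\ell<T$, apply Lemma \ref{le:couple}(iii) on $S_k\cup S_{k+\ell}$, and use
\[
x_{k+\ell}-x_k=\sum_{k\leq i<k+\ell}d_i'+p_{k+\ell}-p_k .
\]
These pairs contribute $O(\ep^2(\ell^2Y+\Gamma))$ to $Z_\ell$. For the other pairs we bound the two inputs separately. By Lemma \ref{le:couple}(i), \eqref{eq:mass} and \eqref{eq:ext}, the norm of the input at time $i$ on $S_k\cup S_{k+\ell}$ is $0$ for $i<-1$, is $O(\ep\nu)$ for $-1\leq i<T$, and is $O(2^{T-i}\ep\nu)$ for $i\geq T$. Therefore
\begin{equation}\label{eq:Z}
Z_\ell\lesssim\ep^2(\ell^2Y+\Gamma+\ell).
\end{equation}
Insert this in \eqref{eq:s2} with $\ell=\lceil\sqrt\alpha\rceil$. The coefficient of $\Gamma$ on the right is $O(\sqrt\alpha\,\ep^2)=o(1)$. Thus
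\begin{equation}\label{eq:Gamma}
\Gamma\lesssim\alpha^{1/5}Y+\alpha^{-3/10}.
\end{equation}

{\em Step 3: the energy in one step.} Fix $0\leq k<T$, and write $x=x_k$, $d=d_k$ and $\bar x=x+d/2$. Put $\lambda=\tau\ep^{-1/2}$ and $S=S_k\cup\{j:|a_j\zz d|>\lambda\}$. By \eqref{eq:calm} and \eqref{eq:count}, $|S|\lesssim n\ep^2/\tau^2$. Hence $A_SA_S\zz/n=I+O(\ep)$.

For $j\notin S$ we have
\[
6(a_j\zz x)^2-4(a_j\zz\bar x)^2=2\big(a_j\zz(x-d)\big)^2-3(a_j\zz d)^2\geq-3\lambda^2 .
\]
Consider the part of \eqref{eq:energy} with $j\notin S$. Replacing $y_j$ by $\chi(s_j)^2$ can only decrease it. Clipping $a_j\zz x$ and $a_j\zz\bar x$ affects only a small set of indices, so it increases this part by at most $C\lambda^2\|d\|^2/\alpha$. Including the clipped terms with $j\in S$ changes it by $O(\tau^2\|d\|^2/\alpha)$. Both errors are $O(\ep\|d\|^2)$. By Lemma \ref{le:random}(ii), the part is therefore at least
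\[
\tfrac14\big\langle d,\big(2\Gb(z,z)+6\Gb(x,x)-4\Gb(\bar x,\bar x)\big)d\big\rangle-C\ep\|d\|^2\geq\big(\tfrac23-C\ep\big)\|d\|^2 .
\]
Here we used $\|x\|^2,\|\bar x\|^2=1/3+O(\ep)$ and $12\ip{x,d}^2-8\ip{\bar x,d}^2\geq-6\|d\|^4$.

By \eqref{eq:D}, the part of \eqref{eq:energy} with $j\in S$ equals $\frac1{3\nu^2}\sum_{j\in S}D_{j,k}-\frac2{3n}\|A_Sd\|^2$. Adding the two parts gives
\begin{equation}\label{eq:onestep}
3\big(f(x_k)-f(x_{k+1})\big)\geq2\|d_k-\Pi_Sd_k\|^2+\nu^{-2}\sum_{j\in S}D_{j,k}-C\ep\|d_k\|^2 .
\end{equation}
For $j\in S\setminus S_k$ we have $D_{j,k}\geq(\delta'_{j,k})^2$. Since $p_k$ and $p_{k+1}$ lie in the range of $\Pi_S$, we also have
\begin{equation}\label{eq:dprime}
\|d_k'\|^2\lesssim\|d_k-\Pi_Sd_k\|^2+\nu^{-2}\sum_{j\in S}(\delta'_{j,k})^2+\ep^2\nu^{-2}\big(\|g_k\|^2+\|g_{k+1}\|^2\big).
\end{equation}

{\em Step 4: summation.} Inequality \eqref{eq:s1} includes the artificial steps $k<0$ and $k\geq T$. We have $D_{j,k}=0$ for $k<-1$ and $D_{j,-1}=-u_{j,0}^4/4+O(u_{j,0}^2)$. The $D_{j,k}$ with $k\geq T$ are nonnegative and sum to $u_{j,T}^4/4+O(u_{j,T}^2)$. With $\psi(u)=(u^4-1)_+/4$, it follows from \eqref{eq:mass} that
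\[
\sum_j\ \sum_{k\in\MA_j\setminus[0,T)}D_{j,k}\leq\sum_j\big(\psi(u_{j,T})-\psi(u_{j,0})\big)+C\ep^2\nu^2 .
\]
Put $\tilde f_k=f(x_k)-\frac1{3\nu^2}\sum_j\psi(u_{j,k})$. Sum \eqref{eq:onestep} over $0\leq k<T$, and use \eqref{eq:s1}, \eqref{eq:dprime} and the Cauchy-Schwarz inequality over $j$. We obtain
\[
3(\tilde f_0-\tilde f_T)\geq cY-C\big(\ep(Y+\Gamma)+Z_1+\sqrt{\Gamma Z_1}+\ep^2\big).
\]
By \eqref{eq:Z} and \eqref{eq:Gamma}, the bracket is at most
\[
C\big(\ep(Y+\Gamma)+\ep\sqrt\Gamma+\ep^2\big)\lesssim\alpha^{-1/5}Y+\alpha^{-3/10}\sqrt Y+\alpha^{-1/2}\lesssim\alpha^{-1/10}Y+\alpha^{-1/2}.
\]
Hence
\begin{equation}\label{eq:total}
\tilde f_T+cY\leq\tilde f_0+C\alpha^{-1/2}.
\end{equation}

{\em Step 5: closing the induction.} Let $k\in\{0,T\}$ and $x=x_k$. By definition,
\[
\tilde f_k=\frac1{4m}\sum_j\Big(\min\{(a_j\zz x)^4,\alpha^2/9\}-2y_j(a_j\zz x)^2+y_j^2\Big).
\]
When $|u_{j,k}|\leq3/4$, the minimum equals $r^4\hat u_j^2\big(\chi(\hat u_j)^2+\min\{(\hat u_j^2-\tau^2)_+,\alpha\}\big)$. For the other indices both expressions are $O(\alpha(a_j\zz x)^2)$, so they contribute $O(\ep^2)$ by \eqref{eq:mass}. Lemma \ref{le:random}(ii) gives $\frac1m\sum_j\hat u_j^2\chi(\hat u_j)^2=3+O(\ep_0)$. Together with \eqref{eq:mass} for $S=H$, it also gives
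\begin{equation}\label{eq:cross}
\frac1m\sum_jy_j(a_j\zz x)^2=r^2+O(\ep_0).
\end{equation}
Since $3r^4-2r^2=-1/3+O(\ep^2)$, we find
\[
\tilde f_k=\frac1{4m}\sum_jy_j^2-\frac1{12}+\frac{r_k^4}4\,\Xi(x_k)+O(\ep_0).
\]
Now \eqref{eq:total} and Lemma \ref{le:step}(ii) give $Y+\zeta_T\lesssim\zeta_0+\ep_0=o(\ep)$. So $T$ is calm, and \eqref{eq:Gamma} gives $Y+\Gamma\lesssim1$.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem \ref{th:main}]
Let $x_0\notin\MC\cup\NN$. If $|\rho_k|\geq\tau\ep_0$ for some $k$, then Lemma \ref{le:escape} gives (a), and Lemma \ref{le:local} gives (b). It remains to exclude \eqref{eq:slab}.

Under \eqref{eq:slab}, Lemma \ref{le:finite} shows that $d_k\to0$ and that $r_k^2=1/3+O(\ep)$ for large $k$. The right side of \eqref{eq:energy} is $\frac12\ip{d_k,(G(x_k)+G(z))d_k}$ up to an error of at most $C_A\|d_k\|^3$, where $C_A$ depends on $A$. Also $\nabla f(x_k)=-2G(x_k)d_k$. Hence there is $c_A>0$ such that, for all large $k$,
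\[
f(x_k)-f(x_{k+1})\geq\tfrac18\|d_k\|^2\geq c_A\|\nabla f(x_k)\|\,\|d_k\| .
\]
We use the following theorem of Absil, Mahony and Andrews \cite[Theorem 3.2]{AMA}. If $f$ is real analytic, $f(x_k)-f(x_{k+1})\geq c_A\|\nabla f(x_k)\|\|x_{k+1}-x_k\|$, and $f(x_{k+1})=f(x_k)$ only when $x_{k+1}=x_k$, then either $\|x_k\|\to\infty$ or $x_k$ converges. So our orbit converges to a nonzero fixed point $x_\infty$. Formula \eqref{eq:cross} holds at every time after $k_0$, and hence at $x_\infty$. With Lemma \ref{le:random}(iii) it gives
\[
\ip{z,\nabla^2f(x_\infty)z}=\frac3m\sum_jy_j(a_j\zz x_\infty)^2-\frac1m\sum_jy_j^2\leq-1+o(1).
\]
Thus $x_0\in\NN$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:lower}}
Assume $\|z\|=1$ and the event of Lemma \ref{le:random}. Let $j$ maximize $y_j$. Then $y_j=(2/\gamma+o(1))\alpha$ with $2/\gamma>8$. Changing the sign of $a_j$ if necessary, we take $s_j>0$. The cubic
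\[
\pi(u)=2\alpha(u-s_j)+u^3-y_ju=(u-s_j)(u^2+s_ju+2\alpha)
\]
has the root $u_*=-\frac12\big(s_j+\sqrt{y_j-8\alpha}\big)$, and
\[
\pi'(u_*)=2\alpha+3u_*^2-y_j=(s_j-u_*)\sqrt{y_j-8\alpha}\geq c_0\alpha
\]
for a constant $c_0\in(0,2)$. Put $h=(u_*-s_j)a_j/\|a_j\|^2$ and $x_*=z+h$. Then $a_j\zz x_*=u_*$ and $\|h\|\asymp\sqrt{\alpha/n}$.

We first estimate the gradient at $x_*$. For $i\neq j$, Lemma \ref{le:random}(i) gives $t_i:=a_i\zz h=O(n^{-1/2}\log n)$. We have
\[
\nabla f(x_*)=\frac1m\sum_{i\neq j}(2y_i+3s_it_i+t_i^2)\,t_ia_i+\frac{u_*^3-y_ju_*}m\,a_j .
\]
The weights $3s_it_i+t_i^2$ are uniformly $o(1)$, so they contribute $o(\|h\|)$. The terms $2y_it_ia_i$ with $i\in H$ also contribute $o(\|h\|)$, by Lemma \ref{le:random}(iii). The rest of the sum is $2G_{H^c}(z,z)h=2h+o(\|h\|)$, because $\ip{z,h}=o(\|h\|)$. Since $\|a_j\|^2=(1+o(1))n$, we get
\begin{equation}\label{eq:grad}
\nabla f(x_*)=\pi(u_*)a_j/m+o(\|h\|)=o\big(\sqrt{\alpha/n}\big).
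\end{equation}

Next let $\mathcal B$ be the ball of radius $\theta\sqrt{\alpha/n}$ about $x_*$, where $\theta>0$ is a small constant. For $x\in\mathcal B$, redefine $t=A(x-z)$. Then $|t_i|\leq2\theta\sqrt\alpha$ for $i\neq j$, and $|a_j\zz x-u_*|\leq2\theta\sqrt\alpha$. Since $\|t\|^2\lesssim\alpha^2$, only $O(\alpha^4)$ indices have $|t_i|>1/\alpha$, and they form a small set. Hence $\frac1m\sum_{i\neq j}t_i^2a_ia_i\zz\preceq C\theta^2I$. Using $3(s_i+t_i)^2-y_i\geq(2-\theta)y_i-9t_i^2/\theta$ and Lemma \ref{le:random}(ii), we obtain
\[
\nabla^2f(x)\succeq(2-C\theta)I+(c_0-2-C\theta)\,a_ja_j\zz/n\succeq\tfrac12c_0I,\qquad x\in\mathcal B,
\]
provided $\theta$ is small enough.

By \eqref{eq:grad}, the minimizer $x^\sharp$ of $f$ on $\mathcal B$ is within $o(\sqrt{\alpha/n})$ of $x_*$. So it is an interior critical point with $\|x^\sharp-z\|\asymp\sqrt{\alpha/n}$, and in particular $x^\sharp\neq\pm z$. By \eqref{eq:DPhi}, the eigenvalues of $D\Phi(x^\sharp)$ lie in $(-1/2,1)$, so $x^\sharp$ is attracting. Finally, by Theorem \ref{th:cone}, with probability $1-o(1)$ the vector $z$ lies outside the cone with parameter $2\eta$. Since $\sqrt{\alpha/n}=o(\eta)$, the ball $\mathcal B$ is then disjoint from $\MC$. \hfill\IEEEQED

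\end{document}
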